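# Provable Sensor Placement for Learning Conserved Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flows in transportation and utility networks are usually measured on a few links and inferred elsewhere from flow conservation. Burudgunte and Silva proposed using prior knowledge of the flow to choose these links, and gave a greedy heuristic with no performance guarantee. We give an approximation algorithm for the case where flows are exactly conserved, squared error is measured on all edges, and the regularization of the predictor tends to zero. Given any network with $m$ edges and any $d$ flow snapshots, it selects $k\,\mathrm{polylog}(md)/\varepsilon$ sensors whose total error is at most $1+\varepsilon$ times that of the best $k$ sensors. The algorithm is randomized, runs in polynomial time, and makes no assumption on topology or conditioning. In contrast, the greedy heuristic can need $\Omega(m^{1/3})$ sensors to halve an error that two sensors eliminate. Our guarantee also holds for least trimmed squares synchronization on arbitrary graphs, in any dimension.

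## 1 Introduction

This paper studies where to measure a flow so that it can be reconstructed on the rest of a network. Sensors are expensive, so most links in a road, water or power network go unobserved. Semi-supervised learning fills in the missing values by requiring inflow to match outflow at each vertex [12]. The accuracy of the result depends heavily on which links are observed.

Burudgunte and Silva [3] showed experimentally that estimates of the flow lead to much better placements than topology alone. Their algorithm repeatedly adds the sensor that most reduces the error. The objective is not submodular, so the usual analysis of greedy selection does not apply. General results on sparse approximation do not help either, because they depend on condition numbers that can be polynomially large or infinite here.

We ask *whether an efficient algorithm can match the best $k$ sensors on every network while using only moderately more of them*. For conserved flows, with error measured on all edges and vanishing regularization, the answer is yes. The guarantee covers any collection of snapshots, such as historical data or samples from a demand model, so the flow need not be known exactly.

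Our algorithm adds sensors in batches. A good batch corresponds to a vertex potential that has a few jumps of arbitrary size and little quadratic energy elsewhere. A linear relaxation provides only something like an average of such potentials. Thresholding that average creates too much energy, while keeping it smooth creates too many jumps. We round it by a recursion whose steps lose almost nothing multiplicatively. The recursion needs auxiliary partitions of the network, but pays only a small fraction of their cost. It can therefore be used repeatedly to construct cheaper partitions for itself.

Our contributions are the following:

- We give a polynomial-time placement algorithm for conserved flows, with polylogarithmic sensor overhead and error within $1+\varepsilon$ of optimal (Theorem 1).
- We show that one-at-a-time greedy selection can require polynomial overhead (Proposition 2).
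- We prove an unbiased rounding theorem for vector-valued potentials that controls both the number of jumps and the energy (Theorem 3).

## 2 Related Work

**Learning Edge Flows.** Jia, Schaub, Segarra and Benson [12] introduced the predictor used here and two placement rules based on topology. Their error bound requires one sensor per independent cycle. Chin, Chrobak and Yan [6] approximate a different objective, the number of edges whose flow is determined exactly. Our objective is that of [3], for which we know of no earlier approximation guarantee.

**Sparse Approximation.** Our problem is sparse regression over the columns of the projection onto the cycle space. Known guarantees for general sparse regression involve condition numbers or submodularity ratios [2, 7, 17]. Under standard complexity assumptions, polylogarithmic overhead is impossible for general matrices [9]. Under a form of the Small-Set Expansion Hypothesis, the exponent of the condition number cannot be improved [14]. The structure of a graph lets us avoid both barriers.

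**Outlier Rejection and Interdiction.** Equation (1) below identifies sensors with discarded measurements in trimmed least squares, which is inapproximable for general measurement models [1]. For exact constraints on graphs, the number of violations can be approximated within $O(\log n)$ [11]. For truncated quadratic penalties, Chekuri, Khanna, Naor and Zosin [5] obtain a factor proportional to the square root of the truncation level. Effective resistance interdiction [8] is a related problem with two terminals.

**Rounding Techniques.** We use Räcke's trees [19], exponentially shifted clustering [15], and the round-or-cut use of the ellipsoid method [4, 10]. Our relaxation is in the spirit of Sherali and Adams [20]. Gluing with random partitions of unity is familiar from Lipschitz extension [13]. Adding a small oscillation to redistribute a gradient goes back to Nash [16].

## 3 Problem Definition

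### 3.1 Preliminaries

Let $G=(V,E)$ be an oriented multigraph with $n$ vertices, $m\ge2$ edges, no isolated vertices, and incidence matrix $\mathbf B$. For an edge $e=uv$ and a function $\varphi$ on vertices, write $\nabla\varphi(e)=\varphi(v)-\varphi(u)$. A flow is *conserved* if it lies in the kernel of $\mathbf B$. We are given $d$ conserved flows $f^1,\dots,f^d$, collected as $f:E\to\mathbb Q^d$. Norms are Euclidean unless marked otherwise.

### 3.2 Sensor Placement Problem

**3.2.1 Prediction.** Given sensors $S\subseteq E$, the predictor of [3, 12] minimizes $\|\mathbf B\hat f^i\|^2+\lambda^2\|\hat f^i\|^2$ subject to $\hat f^i=f^i$ on $S$. On $T=E\setminus S$, conservation gives
$$f^i_T-\hat f^i_T=\lambda^2(\mathbf B_T^\top \mathbf B_T+\lambda^2I)^{-1}f^i_T.$$
As $\lambda\to0$, this *residual* becomes the orthogonal projection of $f^i$ onto the conserved flows that vanish on $S$. Their orthogonal complement in $\mathbb R^T$ consists of the gradients. The total squared error is therefore
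$$\mathrm{Err}(S)=\min_{\varphi:V\to\mathbb R^d}\ \sum_{e\notin S}\|f(e)-\nabla\varphi(e)\|^2. \tag{1}$$
Nonzero Laplacian eigenvalues are at least $n^{-2}$, so a positive $\lambda$ adds at most $(\lambda n)^4\|f\|^2$ to this error.

**3.2.2 Sensor Placement.** For a candidate set $C\subseteq E$ and an integer $k\ge1$, let $\mathrm{OPT}$ be the minimum of $\mathrm{Err}(S)$ over $S\subseteq C$ with $|S|\le k$.

**Theorem 1.** *There is a randomized polynomial-time algorithm that, given $G,f,C,k$ and $\varepsilon\in(0,1]$, returns $S\subseteq C$ such that, with probability at least $2/3$,*
$$|S|=O\!\left(\frac{k}{\varepsilon}\log^{c}(md)\right)\qquad\text{and}\qquad \mathrm{Err}(S)\le(1+\varepsilon)\,\mathrm{OPT}.$$
*Here $c$ is an absolute constant.*

The error is quadratic in the flow. The theorem thus covers the expected error of any random conserved flow whose second-moment matrix is given as $\sum_i f^i(f^i)^\top$. Also, (1) is unchanged when a gradient is added to $f$. With (1) as the objective, the theorem therefore holds for arbitrary $f$. This is least trimmed squares synchronization in $\mathbb R^d$.

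### 3.3 Hardness

A known result shows that some overhead is needed. Assume the Unique Games Conjecture and fix $\delta>0$. O'Donnell, Wu and Zhou [18] show that, for integer equations $\nabla\varphi(e)=f(e)$, it is NP-hard to distinguish $(1-\delta)$-satisfiable systems from those in which no real assignment satisfies more than a $\delta$ fraction. By (1), $\mathrm{Err}(S)=0$ exactly when the equations outside $S$ are satisfiable. So, under the conjecture, using $O(k)$ sensors to come within any finite factor of $\mathrm{OPT}$ is NP-hard.

### 3.4 Submodularity

Sensors can be far more useful together than separately, even for conserved flows.

**Proposition 2.** *For every $q\ge2$ there is a conserved flow on $q^3+2$ edges for which two sensors give zero error, while the greedy heuristic of [3] retains at least half of the initial error after $\lfloor q/2\rfloor$ steps.*

*Proof.* Join $u$ to $v$ by two edges carrying $1/2$ each. Return the flow along $q$ disjoint paths of length $q^2$ carrying $1/q$ each. Sensors on the two short edges give zero error. If $a\ge1$ short edges and $b\ge1$ paths have no sensor, then (1) equals
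$$\frac{(q+1/2)^2}{1/a+q^2/b}.$$
The first sensor on a short edge raises the denominator by $1/2$. A sensor on a new path raises it by $q^2/(b(b-1))>1$. Greedy therefore selects paths, and the denominator at most doubles while $b\ge q/2$. ∎

## 4 Methods

### 4.1 Greedy Selection of Batches

We first state the rounding theorem and deduce Theorem 1 from it.

Consider a graph on a vertex set $U$ with two kinds of edges, *switches* and *springs*. Let $N=2^\ell$ be at least $|U|$, the number of edges, $d$, and a sufficiently large absolute constant. Fix a list $\Gamma$ of $N^{O(1)}$ vectors in $\{\pm1\}^d$, and write $\mathbb E_\gamma$ for the average over the list. We require, for every $z:\Gamma\to\mathbb R$,
$$\|\mathbb E_\gamma\gamma\gamma^\top-I\|_{\rm op}\le \frac1N,\qquad \|\mathbb E_\gamma z(\gamma)\gamma\|\le \ell\,\mathbb E_\gamma|z(\gamma)|+N^{-8}\max|z|. \tag{2}$$

A random list satisfies (2) with probability at least $1-2^{-N}$. The first property follows from Hoeffding's inequality. For the second, a uniform sign vector and a unit vector $b$ satisfy $\mathbb E(|\langle b,\gamma\rangle|-\ell)_+\le2e^{-\ell^2/2}\le N^{-9}$. Hoeffding's inequality and a union bound over an $N^{-10}$-net make the list average at most $N^{-8}$ for all $b$, which implies the property.

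An *integral point* is a family of potentials $\varphi^\gamma:U\to\{0,\dots,N\}$, one for each $\gamma$. Its coordinates are:

- the values $\varphi^\gamma(v)$;
- the charges $p^\gamma(e)$, equal to $\mathbf 1[\nabla\varphi^\gamma(e)\ne0]$ on switches and $\nabla\varphi^\gamma(e)^2$ on springs;
- polynomially many pairwise statistics $D_s^\gamma(c,v)$, defined in Section 4.2.

A *fractional point* is any rational vector with these coordinates. Write $p=\mathbb E_\gamma p^\gamma$.

**Theorem 3.** *Assume (2). There is $\rho=\ell^{O(1)}$ and an expected polynomial-time algorithm that, given a fractional point, returns one of the following.*

1. *A linear inequality that the point violates and all integral points satisfy, with encoding length $N^{O(1)}$.*
2. *A polynomial-time sampler for a function $H:U\to\mathbb R^d$ with $\mathbb E H=\mathbb E_\gamma[\varphi^\gamma\gamma]$ and*
$$\sum_{\rm switches}\Pr[\nabla H(e)\ne0]\le\rho\Big(1+\sum_{\rm switches}p(e)\Big),\qquad \sum_{\rm springs}\mathbb E\|\nabla H(e)\|^2\le\rho\Big(1+\sum_{\rm springs}p(e)\Big).$$

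Below we take the least admissible $N\ge64(md)^2$.

**Lemma 4.** *Let $S\subseteq C$, and suppose $\Delta=\mathrm{Err}(S)-\mathrm{OPT}\ge \mathrm{Err}(S)/(2m)>0$. In polynomial time, with failure probability at most $1/(10m)$, one can find a nonempty $S'\subseteq C\setminus S$ with*
$$\mathrm{gain}(S'):=\mathrm{Err}(S)-\mathrm{Err}(S\cup S')\ \ge\ \frac{\Delta\,|S'|}{1000\rho^2k}.$$

*Proof.* Delete $S$. Subdivide each remaining candidate into a switch followed by a spring, and make every other edge a spring. For $H:U\to\mathbb R^d$, let $x(e)$ and $y(e)$ be its increments on the switch and spring of $e$, with $x(e)=0$ for noncandidates. Then $x+y$ is a gradient on $G-S$.

Let $r$ be the residual for $S$ and $r'$ the residual for $S\cup\operatorname{supp}x$. The flow $r'$ is orthogonal to both $x+y$ and $x$. Hence
$$\langle r,y\rangle=\langle r-r',y\rangle\le\sqrt{\mathrm{gain}(\operatorname{supp}x)}\;\|y\|. \tag{3}$$

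*A good integral point exists.* Let $S^\star$ be optimal and $r^\star$ the residual for $S\cup S^\star$. The flow $r-r^\star$ is a gradient outside $S\cup S^\star$. So there is an $H$ with $x$ supported on $S^\star$ and $y$ a positive multiple of $r-r^\star$. Scale it so that $\|y\|=W:=8md$. Then $\langle r,y\rangle\ge W\sqrt\Delta$.

Translating the components of $G-S-S^\star$ while keeping $y$ fixed, we may assume $\|H(v)\|\le2\sqrt m\,W$ everywhere. Put $\varphi^\gamma=\lfloor\langle\gamma,H\rangle\rfloor+N/2$. Let $\bar y$ denote the spring increments of $\mathbb E_\gamma[\varphi^\gamma\gamma]$. By (2), $\|\bar y-y\|\le W/N+\sqrt{md}\le2\sqrt{md}$. Since $\|r\|\le\sqrt{2m\Delta}$, this integral point satisfies
$$\sum_{\rm switches}p(e)\le k,\qquad\sum_{\rm springs}p(e)\le6W^2,\qquad\langle r,\bar y\rangle\ge z \tag{4}$$
for every $z\le W\sqrt\Delta/2$. By trying $O(\log m)$ powers of two, we may also assume $z>W\sqrt\Delta/4$.

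*Finding a batch.* Run the ellipsoid method [10] on the polyhedron defined by (4) and all inequalities that Theorem 3 can return. At each query, check (4) and then call Theorem 3. The polyhedron is nonempty and has polynomial facet complexity. After polynomially many queries, some point satisfying (4) must therefore yield a sampler. Its output satisfies
$$\mathbb E|\operatorname{supp}x|\le2\rho k,\qquad \mathbb E\|y\|^2\le7\rho W^2,\qquad\mathbb E\langle r,y\rangle>W\sqrt\Delta/4.$$

Call a sample successful if $S'=\operatorname{supp}x$ satisfies the required inequality strictly. By (3) and Cauchy–Schwarz, unsuccessful samples contribute at most $W\sqrt{14\Delta/1000}<W\sqrt\Delta/8$ to $\mathbb E\langle r,y\rangle$. If $\pi$ is the success probability, successful samples contribute at most $\|r\|W\sqrt{7\rho\pi}$. Thus $\pi\ge1/(896\rho m)$. Draw polynomially many samples and keep the set with the best gain per sensor. ∎

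We also need a starting placement. Räcke [19] shows how to sample, in polynomial time, a tree whose leaves are the vertices of a connected graph. Tree nodes are mapped to vertices, each leaf to itself, and tree edges are mapped to paths. If every graph edge is routed along the image of its tree path, each graph edge is traversed $O(\log m)$ times in expectation.

**Lemma 5.** *In polynomial time one can find $O(k\log m)$ candidates whose error is at most $m^{O(1)}\mathrm{OPT}$ with probability at least $9/10$.*

*Proof.* Subtract a gradient so that $f$ vanishes on a maximal forest of $E\setminus C$. Contract this forest and sample a Räcke tree in each component. Define $\varphi$ by summing $f$, with signs, along the images of root-to-leaf paths.

Each $f(e)-\nabla\varphi(e)$ is the sum of $f$ around a closed walk of polynomial length. This walk consists of $e$, its route, and forest edges. If the walk avoids an optimal set $S^\star$, the sum equals that of the optimal residual, so its squared norm is at most $m^{O(1)}\mathrm{OPT}$. Walks of noncandidates avoid $S^\star$, and in expectation only $O(k\log m)$ walks meet it. Apply Markov's inequality and select that many candidates with the largest $\|f(e)-\nabla\varphi(e)\|$. ∎

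> **Algorithm 1. Sensor placement.**
> 1. If $\varepsilon<1/m$, return $C$. Otherwise initialize $S$ by Lemma 5.
> 2. Compute a batch $S'$ by the procedure of Lemma 4.
> 3. If no nonempty batch is found, or if $S\cup S'$ exceeds the size bound of Theorem 1, return $S$.
> 4. Set $S\leftarrow S\cup S'$ and go to step 2.

*Proof of Theorem 1.* If $\varepsilon<1/m$, then $|C|\le k/\varepsilon$. Otherwise there are at most $m$ batches, so all applications of the two lemmas succeed with probability at least $2/3$.

While $\mathrm{Err}(S)>(1+\varepsilon)\mathrm{OPT}$, we have $\Delta\ge\varepsilon\,\mathrm{Err}(S)/2$, so Lemma 4 applies. Gain is at most $\mathrm{Err}(S)$, so each such batch has size $O(\rho^2k/\varepsilon)$. It also multiplies $\Delta$ by at most $\exp(-|S'|/(1000\rho^2k))$. The gap starts below $m^{O(1)}\mathrm{OPT}$. Hence all batches before the one that reaches the target have total size $O(\rho^2k\log m)$. Later batches cannot increase (1). ∎

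### 4.2 Linear Relaxation

The rest of the paper proves Theorem 3. We use a parameter $\beta$, a large fixed power of $\ell$ that is chosen last. **The symbols $\lesssim$ and $\tilde O$ hide factors $\ell^{O(1)}$ that do not depend on $\beta$.**

**Hats.** Let $K=2\ell$. The *scales* are the powers of $K$ from $1$ up to the first one that is at least $N$. For a scale $s$ and $a\in s\mathbb Z$, define functions on the integers by
$$\Lambda_{s,a}(i)=(1-|i-a|/s)_+,\qquad\sigma_{s,a}(i)=\frac1s\sum_{i'<i}\Lambda_{s,a}(i').$$
The hats $\Lambda_{s,a}$ sum to one. For $s>1$, each is a nonnegative combination of hats at scale $s/K$. The ramp $\sigma_{s,a}$ increases from $0$ to $1$. Call a hat *near* $i$ if $0<\sigma_{s,a}(i)<1$, and *far* from $i$ otherwise. At most two hats of a scale are near $i$, and none is when $s=1$.

We have $\sigma(i+1)-\sigma(i)=\Lambda(i)/s$, and both $\sigma(i+1)$ and $1-\sigma(i)$ are at least $\Lambda(i)^2/2$. So $\sqrt z$ is $(\sqrt2/s)$-Lipschitz for $z=\sigma$ and for $z=1-\sigma$. For either choice and every $\alpha>0$, this gives
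$$s|\sigma(i)-\sigma(i')|\le2|i-i'|\sqrt{z(i)+z(i')}\le\alpha\big(z(i)+z(i')\big)+\frac{(i-i')^2}{\alpha}. \tag{5}$$

**Pieces.** A *piece* at scale $s$ assigns to each potential $\varphi$ two finite combinations $w,\bar w$ of hats at that scale, with $|w|\le\bar w\le1$. We denote the piece by $w$ and call $\bar w$ its *envelope*. Its statistics are
$$h_w(v)=\sum_{0\le i<\varphi(v)}w(i),\qquad \operatorname{mass}(w)=\sum_{a\in s\mathbb Z}\bar w(a),\qquad p_w(e)=\operatorname{mass}(w)\,p(e).$$

A vertex $c$ splits a piece in two. The piece $\mathrm{far}_c\,w$ keeps the terms of $w$ and $\bar w$ whose hats are far from $\varphi(c)$. The piece $\mathrm{near}_c\,w$ keeps the others and is regarded as having scale $s/K$.

If all hats of a piece are far from $\varphi(c)$, we say it is *centered* at $c$ and define its deviation
$$\delta_w(v)=\sum_a\bar w(a)\,\big|\sigma_{s,a}(\varphi(v))-\sigma_{s,a}(\varphi(c))\big|.$$
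Its *companion* $w^*$ has the same envelope and coefficients $\bar w(a)(1-2\sigma_{s,a}(\varphi(c)))$. Thus $h_{w^*}(v)-h_{w^*}(c)=s\,\delta_w(v)$.

There are two kinds of *root* pieces, each of mass 2.

- The *main root* has $w=\bar w=\Lambda_{s,0}+\Lambda_{s,s}$ at the largest scale, so $h_w=\varphi$.
- The *probe* for $(s,c)$ has $w=\Lambda_{s,a^+}-\Lambda_{s,a^-}$ and $\bar w=\Lambda_{s,a^+}+\Lambda_{s,a^-}$. Here $a^+$ is least with $\sigma_{s,a^+}(\varphi(c))=0$, and $a^-$ is greatest with $\sigma_{s,a^-}(\varphi(c))=1$.

A probe is centered at $c$ and is its own companion. Its deviation is the statistic $D_s(c,v)$. We have $0\le D_s\le1$ and $D_s(c,c)=0$. Since ramps are monotone in $a$, every piece at scale $s$ centered at $c$ satisfies
$$\delta_w(v)\le \operatorname{mass}(w)\,D_s(c,v). \tag{6}$$

**Layouts.** Now fix a fractional point. We may assume $p^\gamma\ge0$, $0\le D^\gamma_s\le1$ and $D_s^\gamma(c,c)=0$, since otherwise we return a violated inequality. Put $D_s=\mathbb E_\gamma D_s^\gamma$. Let $M_0$ be a power of two in $[\ell^5,2\ell^5]$, and let $M_j=2^jM_0$.

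A *layout* covers $U$ by patches for every scale $s$ and level $0\le j<\ell$. At level 0 there is one patch, all of $U$, with an arbitrary center. For every other pair $(j,s)$, draw independent integer shifts $R_c\ge0$, $c\in U$, with $\Pr[R_c\ge i]=(1-\ell^{-3})^i$. The *score* of $c$ at $v$ is $R_c-M_jD_s(c,v)$. The patch $U_c^{j,s}$ consists of the vertices at which the score of $c$ is within 6 of the maximum.

The maximum score is nonnegative, as $c=v$ shows. So, if all shifts are at most $M_0-6$,
$$v\in U_c^{j,s}\quad\Longrightarrow\quad D_s(c,v)\le2^{-j}. \tag{7}$$
We only use layouts whose shifts satisfy this bound.

Let $\nu(v)$ be the product, over all $(j,s)$, of the number of patches containing $v$. For an unconditioned random layout,
$$\mathbb E\,\nu(v)^{12}\le2. \tag{8}$$
To see this, follow [15] and view the shifts as floors of exponential variables. If $v$ lies in more than $i$ patches of one cover, the top $i+1$ unrounded scores are within 7 of each other. Condition on the $(i+1)$st score and on which centers exceed it. By memorylessness, the event has probability at most $(7\ell^{-3})^i$. Each of the $O(\ell^2)$ independent factors of $\nu(v)$ therefore has twelfth moment $1+O(\ell^{-3})$.

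**Trees.** A layout defines a tree of *nodes* below each root. The root has level 0 and domain $U$. Consider a node of level $j<\ell$ and scale $s$. Each patch $U_c^{j,s}$ meeting its domain gives:

- a *far child*, obtained by $\mathrm{far}_c$, with level $j+1$, scale $s$ and center $c$;
- if $s>1$, a *near child*, obtained by $\mathrm{near}_c$, with level $j$ and scale $s/K$.

The child's domain is the parent's domain intersected with the patch. The pieces of a node are obtained by following its operations from the root, optionally passing to the companion after each far operation. They share an envelope, so they share $p_w$ and, at far nodes, $\delta_w$.

**Lemma 6.** *Let $Q=8\ell^2(\ell+1)^2$. In each tree, at most $2N^2\nu(u)$ nodes have $u$ in their domain. For every potential, each of them has mass at most $Q$, and their total mass is at most $Q\nu(u)$.*

*Proof.* Select one patch containing $u$ for each $(j,s)$. There are $\nu(u)$ selections, and every node in question is consistent with at least one. A fixed selection gives a binary tree of depth at most $2\ell$.

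In this tree, nodes of the same level and scale are never ancestors of one another. Their envelopes therefore sum to at most the root envelope. At the root scale, their total mass is at most 2. At a smaller scale $s$, they are supported on the at most $2\ell$ hats of scale $Ks$ that are near the value of a selected center. Each such support contains fewer than $2K$ multiples of $s$. Their total mass is thus at most $4K\ell=8\ell^2$. Sum over levels, scales and selections. ∎

**The linear system.** For each $\gamma$, introduce variables for all the statistics above, with one set of $p_w,\delta_w$ variables per node. Impose the following constraints. We omit the superscript $\gamma$, and $\alpha$ ranges over the powers of two in $[N^{-4},N^4]$.

1. $|h_w|\le N$ and $0\le p_w,\delta_w\le N^3$. Roots have $p_w=2p$, the main root has $h_w=\varphi$, and probes have $\delta_w=D_s(c,\cdot)$.
2. Each split satisfies $h_w=h_{\mathrm{far}_cw}+h_{\mathrm{near}_cw}$, where the last term is zero if $s=1$.
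3. Each piece centered at $c$ satisfies $|h_w(v)-h_w(c)|\le s\delta_w(v)=h_{w^*}(v)-h_{w^*}(c)$.
4. On switches, $|\nabla h_w(e)|\le s\,p_w(e)$.
5. On springs $e=uv$, we have $|\nabla\varphi(e)|\le\alpha+p(e)/\alpha$, and centered pieces satisfy $|\nabla h_w(e)|\le\alpha(\delta_w(u)+\delta_w(v))+p_w(e)/\alpha$.
6. For each tree and edge $e=uv$, the sum of $p_w(e)$ over nodes containing $u$ is at most $Q\nu(u)p(e)$.
7. For each tree and patch $U_c^{j,s}\ni u$, the sum of $\delta_w(u)$ over the far nodes containing $u$ that this patch creates is at most $Q\nu(u)D_s(c,u)$.

By (5), (6) and Lemma 6, every integral point extends to a solution, for every layout. The system has polynomial size when $\nu\le N$.

Fix a solution. From now on, $p_w$ and $\delta_w$ denote averages over $\gamma$. The symbol $h_w$ denotes $\mathbb E_\gamma h_w^\gamma$ in *scalar mode* and $\mathbb E_\gamma[h_w^\gamma\gamma]$ in *vector mode*. For a fixed edge $e=uv$, put
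$$q=p(e)+N^{-1},\qquad q_w=p_w(e)+N^{-4}.$$

**Lemma 7.** *The following hold in both modes. In (b)–(d), $w$ is centered at $c$.*

*(a) On a switch, $\|\nabla h_w\|\lesssim s q_w$. On a spring, the main root has $\|\nabla h_w\|^2\lesssim q$.*

*(b) $\|h_w(v)-h_w(c)\|\lesssim s(\delta_w(v)+N^{-4})$.*

*(c) On a spring, $\|\nabla h_w\|^2\lesssim(\delta_w(u)+\delta_w(v)+N^{-4})\,q_w$.*

*(d) Let $M\le N^4$ and $\mu=M\delta_w$. On a switch, $|\nabla\mu|\lesssim Mq_w$. On a spring,*
$$s^2\min(1,|\nabla\mu|^2)\lesssim\big(1+\min(\mu(u),\mu(v))\big)Mq_w.$$

*Proof.* For (a)–(c), average constraints 3–5 over $\gamma$, using (2) in vector mode. Its additive term is at most $2N^{-7}$. For springs, choose $\alpha$ within a factor 2 of $\sqrt q$ in (a), and of $\sqrt{q_w/(\delta_w(u)+\delta_w(v)+N^{-4})}$ in (c).

For (d), use $s\nabla\mu=M\nabla h_{w^*}$ in scalar mode. The switch bound follows from (a). On a spring, (c) gives
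$$s^2|\nabla\mu|^2\lesssim\big(2\min(\mu(u),\mu(v))+|\nabla\mu|+1\big)Mq_w.$$
This is the claim if $|\nabla\mu|\le1$. Otherwise divide by $|\nabla\mu|^2$. ∎

### 4.3 Recursive Rounding

A *partition system* for a layout gives, for each $(j,s)$, nonnegative functions $\psi_c^{j,s}$ on $U$ that sum to one and vanish outside their patches. Fix such a system for now.

Algorithm 2 takes a piece $w$ and a power of two $M$ with $1\le M\le N^4$. It returns a random approximation to $Mh_w$ on the domain of the node. Where $M\delta_w$ is small, it calls itself at $2M$ and discards about half of the increments. Where $M\delta_w$ is large, it moves to finer patches. All calls use independent randomness and inherit the caller's mode unless stated otherwise.

> **Algorithm 2. Recursive rounding** of a piece $w$ of level $j$ and scale $s$.
>
> **Glue$(w,M)$.** If $j=\ell$, return $Mh_w$. Otherwise return
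> $$\sum_c\psi_c^{j,s}\big(\mathrm{Thin}(\mathrm{far}_cw,M)+\mathrm{Glue}(\mathrm{near}_cw,M)\big),$$
> omitting the second term if $s=1$.
>
> **Thin$(w,M)$**, for $w$ centered at $c$. If $M=N^4$, return $Mh_w$. Otherwise:
> 1. Compute $H_1=\mathrm{Glue}(w,M)$ and $H'=\mathrm{Thin}(w,2M)$. Compute $H^*=\mathrm{Thin}(w^*,2M)$ in scalar mode.
> 2. In scalar mode, set $H_0=H'/2+\tau(H'/2+\theta)$. Here $\tau$ is the mean-zero triangle wave of period $s$ and slopes $\pm1$, and $\theta$ is uniform on $N$ equally spaced points of a period.
>    In vector mode, set $H_0=Mh_w(c)+\xi\,(H'-2Mh_w(c))$ for a fair bit $\xi$.
> 3. Using the scalar $h_{w^*}$, put $\hat\mu=(H^*-2Mh_{w^*}(c))/s$. Draw $\vartheta$ uniformly from $\{\beta+1,\dots,2\beta\}$ and set $\chi=\min(1,(\hat\mu-\vartheta)_+)$.
> 4. Return $\chi H_1+(1-\chi)H_0$.

Each of $\theta,\xi,\vartheta$ is shared by all vertices in the call. The recursion has depth at most $7\ell$. At most $\nu(v)3^{7\ell+1}$ calls contain a given vertex $v$, so there are polynomially many calls when $\nu\le N$.

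## 5 Analysis

### 5.1 Accuracy

**Lemma 8.** *On its domain, every output satisfies $\mathbb EH=Mh_w$ and, always, $\|H(v)-Mh_w(v)\|\le As$. Here $A=2$ in scalar mode and $A\lesssim\beta$ in vector mode. Each function combined by $\psi$ or by $(\chi,1-\chi)$ obeys the same error bound wherever its weight is positive.*

*Proof.* Both halving rules have conditional mean $H'/2$. In scalar mode this follows from $\tau(z+s/2)=-\tau(z)$. The function $\chi$ is independent of $H_0$ and $H_1$. Unbiasedness follows by induction, using constraint 2.

Let $\omega_j=(1-1/K)^{j-\ell}\in[1,2]$. In scalar mode, we claim the error at level $j$ is at most $\omega_js$. Each summand of Glue has error at most $\omega_{j+1}s+\omega_js/K=\omega_js$. In Thin, $H_0$ has error at most $\omega_js/2+s/4\le\omega_js$. Convex combinations preserve these bounds. In particular,
$$|\hat\mu-\mu|\le2,\qquad\text{where }\mu=2M\delta_w. \tag{9}$$

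In vector mode, $\chi(v)<1$ implies $\mu(v)<2\beta+3$. At such a vertex, the error of $H_0$ is at most that of $H'$ plus $M\|h_w(v)-h_w(c)\|$. By Lemma 7(b), the latter is at most $A_0s$ for some $A_0\lesssim\beta$. The same induction bounds the error by $\omega_j(4\ell-\log_2M)A_0s$. ∎

### 5.2 Cost of One Call

Fix an edge $e=uv$, and consider only calls whose domain contains both endpoints. For an output $H$ with scale $s$ and multiplier $M=2^t$, define
$$\mathrm{loss}(H)=\begin{cases}\mathbf 1[\nabla H\ne0]+t\,\|\nabla H\|/s&\text{on a switch},\\ \|\nabla H-M\nabla h_w\|^2&\text{on a spring},\end{cases}\qquad \mathrm{cost}(H)=\frac{\mathbb E\,\mathrm{loss}(H)}M.$$

For a partition of unity $\psi$ at scale $s$, let $\partial\psi=\sum_c|\psi_c(u)-\psi_c(v)|$. Its *price* $Y(\psi)$ is $\mathbf 1[\partial\psi\ne0]$ on a switch and $s^2(\partial\psi)^2$ on a spring. Write $Y_{j,s}=Y(\psi^{j,s})$. Then $Y_{0,s}=0$, and we set $Y_{\ell,s}=1$. Let $\eta=1/(14\ell)$.

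**Lemma 9.** *A Glue call satisfies*
$$\mathrm{cost}(H)\le(1+\eta)\sum_{\rm children}\mathrm{cost}+\tilde O\big(A^2Y_{j,s}/M+q_w\big).$$
*A Thin call satisfies*
$$\mathrm{cost}(H)\le\pi_1\mathrm{cost}(H_1)+\pi'\mathrm{cost}(H')+\pi^*\mathrm{cost}(H^*)+\tilde O(A^2\beta q_w).$$
*The coefficients are deterministic and nonnegative, with $\pi_1+\pi'\le1+O(1/\beta+1/N)$ and $\pi^*\lesssim A^2/\beta$. Moreover, $\pi_1=0$ unless $M\delta_w(u)\ge\beta/4$.*

*Proof.* **Gluing.** Suppose $H=\sum_c\psi_cH_c$, where $H_c$ is within $As$ of $Mh_w$ on the support of $\psi_c$. Then, for every outcome,
$$\mathrm{loss}(H)\le(1+\eta)\sum_{c:\ \psi_c(u)\psi_c(v)>0}\mathrm{loss}(H_c)+\tilde O\big(A^2Y(\psi)+Mq_w\big). \tag{10}$$
On a switch with $\partial\psi=0$, this follows from subadditivity. On a switch with $\partial\psi\ne0$, use $\|\nabla H\|\le2As+M\|\nabla h_w\|$ and Lemma 7(a).

On a spring, $\nabla H-M\nabla h_w$ differs by at most $As\,\partial\psi$ in norm from
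$$\sum_c\min(\psi_c(u),\psi_c(v))\,(\nabla H_c-M\nabla h_w).$$
Apply convexity and $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$. This proves (10).

In Glue, each $H_c$ is the sum of two independent unbiased outputs. On a spring their variances add. On a switch the loss is subadditive, and measuring the near child at the larger scale only decreases its loss. This gives the first assertion. The terminal cases of both procedures follow from Lemma 7(a).

**Halving.** We next show
$$\mathrm{cost}(H_0)\le\begin{cases}(1+2/N)\,\mathrm{cost}(H')&\text{on a switch},\\ \mathrm{cost}(H')+M\|\nabla h_w\|^2&\text{on a spring}.\end{cases} \tag{11}$$
The map $F(z)=z+\tau(z+\theta)$ is unbiased and nondecreasing. It has slope 0 on half of each period and slope 2 on the other half. Hence
$$\mathbb E|F(z)-F(z')|=|z-z'|,\qquad \mathbb E|F(z)-F(z')|^2\le2|z-z'|^2,$$
$$\Pr[F(z)\ne F(z')]\le\Big(\frac12+\frac1N\Big)\mathbf 1[z\ne z']+\frac{|z-z'|}s.$$
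On a switch, the conditional expectation of $\mathrm{loss}(H_0)$ is therefore at most
$$\Big(\frac12+\frac1N\Big)\mathbf 1[\nabla H'\ne0]+\frac{(t+1)\|\nabla H'\|}{2s}.$$
On a spring, $\mathbb E\|\nabla H_0\|^2\le\frac12\mathbb E\|\nabla H'\|^2$. Both bounds also hold in vector mode, where $\nabla H_0=\xi\nabla H'$. Since $H'$ has multiplier $2M$ and both outputs are unbiased, (11) follows.

**Choosing a branch.** Let $\mu=2M\delta_w$ and recall (9). There are three cases.

*Case 1: $\mu(u),\mu(v)\ge2\beta+3$.* Then $\chi=1$ at both endpoints. Take $\pi_1=1$ and the other coefficients zero.

*Case 2: $\min(\mu(u),\mu(v))<2\beta+3$ and $|\nabla\mu|>1$.* Lemma 7(d) gives $1/M\lesssim q_w$ on a switch and $s^2/M\lesssim\beta q_w$ on a spring. Lemmas 7(a) and 8 then give $\mathrm{cost}(H)\lesssim A^2\beta q_w$ directly. Take all coefficients zero.

*Case 3: $\min(\mu(u),\mu(v))<2\beta+3$ and $|\nabla\mu|\le1$.* On a spring, Lemma 7(c) bounds both $M\|\nabla h_w\|^2$ and $M|\nabla h_{w^*}|^2$ by $\tilde O(\beta q_w)$.

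If $\vartheta\le\mu(u)-4$, then $H=H_1$ at both endpoints. If $\vartheta\ge\mu(u)+3$, then $H=H_0$ at both. The remaining values have probability at most $7/\beta$. For those values, apply (10) to $(\chi,1-\chi)$. Since $|\nabla\chi|\le|\nabla H^*|/s$, this partition satisfies
$$\mathbb EY/M\lesssim\mathrm{cost}(H^*)+\beta q_w.$$
Average over $\vartheta$, which is independent of the other choices, and use (11). This gives the stated coefficients. The output $H_1$ appears only if $\mu(u)>\beta-2$, which implies $M\delta_w(u)\ge\beta/4$. ∎

### 5.3 Cost of the Recursion

Define the price of the whole partition system on $e$ by
$$Y=\sum_{1\le j<\ell}\ \sum_s2^{-j}Y_{j,s}.$$

**Lemma 10.** *For sufficiently large $\beta=\ell^{O(1)}$, a Glue call on a root, with any multiplier, has cost*
$$\lesssim\nu(u)^3\,(\beta q+Y/\beta)\quad\text{in scalar mode},\qquad\lesssim\beta^4\nu(u)^3\,(q+Y)\quad\text{in vector mode}.$$

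*Proof.* Expand the inequalities of Lemma 9. The *weight* of a call is the product of the coefficients above it.

We first bound the total weight of calls at a fixed node. In scalar mode, our choices of $\beta$ and $N$ ensure $\pi_1+\pi'+\pi^*\le1+\eta$. Consider a random descent through the calls. At Glue it follows the operations leading to the fixed node. At Thin it takes each child with probability equal to its coefficient divided by $1+\eta$, and otherwise stops. The weight of a call is at most $(1+\eta)^{7\ell}\le2$ times the probability of visiting it. A descent visits $O(\ell)$ calls, so the total weight at the node and its ancestors is $\tilde O(1)$.

For a vector root, the same argument bounds the total weight of the vector calls. The scalar calls they launch along the way have total weight $\tilde O(A^2/\beta)=\tilde O(\beta)$. Scalar calls never launch vector calls. The total weight at a node is therefore $\tilde O(\beta)$.

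It remains to sum the additive terms over nodes containing $u$. Constraint 6 and Lemma 6 give
$$\sum_w q_w\lesssim\nu(u)\,q. \tag{12}$$

Now consider a Glue call of positive weight at level $j\ge1$. Let $w'$ be the last far node on its path, possibly its own node. The multiplier has not changed since the path left Thin at $w'$. The last assertion of Lemma 9 thus gives
$$1/M\le4\delta_{w'}(u)/\beta.$$
For a given $w'$ and scale, at most $\nu(u)$ nodes arise in this way. Each far node of level $j$ is created by one of at most $(\ell+1)\nu(u)$ patches of level $j-1$ containing $u$. Constraint 7 and (7) therefore give $\sum_{w'}\delta_{w'}(u)\lesssim\nu(u)^22^{-j}$. Taking the least multiplier of positive weight at each node, we obtain
$$\sum_{\rm nodes}\frac{Y_{j,s}}M\lesssim\frac{\nu(u)^3}\beta\Big(Y+\frac1N\Big). \tag{13}$$
The term $1/N\le q$ accounts for level $\ell$. Combine (12) and (13) with the weight bounds and the values of $A$. ∎

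### 5.4 Constructing the Partitions

The factor $1/\beta$ in scalar mode allows us to improve a partition system by rounding the probes.

**Lemma 11.** *Fix a layout. For every $(j,s)$ with $1\le j<\ell$ and every $c$, suppose we have a random scalar function $H_c$ on $U$ that is always within $2s$ of $M_jh_w$, where $w$ is the probe for $(s,c)$. From these functions one can compute a partition system for the layout. On any edge $uv$ where all their costs are at most $\kappa$, it satisfies*
$$\mathbb EY\lesssim(\nu(u)\nu(v))^3(\kappa+q).$$

*Proof.* Fix $(j,s)$. Let $X_c$ be $R_c-(H_c-M_jh_w(c))/s$, rounded down to a multiple of $N^{-3}$. It is within $5/2$ of the score of $c$. Define
$$g_c=\big(X_c-\max_{c'}X_{c'}+1\big)_+,\qquad\psi_c=\frac{g_c}{\sum_{c'}g_{c'}}.$$
The denominator is at least one. If $g_c>0$ at a vertex, the score of $c$ there is within 6 of the maximum. So $\psi_c$ vanishes outside its patch.

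Let $Z$ be the set of centers whose patches contain $u$ or $v$. Then $|Z|\le2\nu(u)\nu(v)$. At both endpoints the maximum of $X_c$ is attained in $Z$, and hence
$$\partial\psi\le\min\Big(2,\ 4|Z|\max_{c\in Z}|\nabla X_c|\Big).$$
On a switch, a union bound gives $\mathbb EY_{j,s}\le|Z|M_j\kappa$.

On a spring,
$$|\nabla X_c|\le|\nabla H_c-M_j\nabla h_w|/s+M_j|\nabla D_s(c,\cdot)|+N^{-3}.$$
For $c\in Z$, (7) gives $M_jD_s(c,\cdot)\le M_0\lesssim1$ at one endpoint. Probes have $q_w\le2q$, and $s\le N^2$. Lemma 7(d) therefore yields
$$\mathbb E\,s^2\min(1,|\nabla X_c|^2)\lesssim M_j(\kappa+q).$$
In both cases $\mathbb EY_{j,s}\lesssim|Z|^32^j(\kappa+q)$. Multiply by $2^{-j}$ and sum. ∎

*Proof of Theorem 3.* Draw $\ell$ independent layouts, with overlap functions $\nu_1,\dots,\nu_\ell$. For each edge $e=uv$, define
$$\Omega_i=(\nu_i(u)\nu_i(v))^6,\qquad\Theta_1=2N\Omega_1,\qquad\Theta_{i+1}=\Omega_{i+1}(\Theta_i/4+1).$$
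By (8) and Cauchy–Schwarz, $\mathbb E\Omega_i\le2$. Independence gives $\mathbb E\Theta_{i+1}\le\mathbb E\Theta_i/2+2$, so $\mathbb E\Theta_\ell\le12$. By Markov's inequality and a union bound, the following conditions hold together with probability at least $1/2$:

- All shifts are at most $M_0-6$, and all $\nu_i(v)\le N$.
- $\sum_e\Theta_\ell(e)q(e)\le100\sum_eq(e)$, separately over switches and over springs.

These conditions can be checked, so we resample until they hold.

Next, try to extend the fractional point to a solution of the linear systems of all these layouts. If this is impossible, an extreme Farkas certificate gives an inequality that the point violates and all integral points satisfy. The coefficients of the systems depend only on the patches and fixed parameters. The inequality thus has encoding length $N^{O(1)}$, whatever the encoding length of the point. This is the first outcome.

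Otherwise, construct partition systems for the layouts in order. For the first layout, apply Lemma 11 to the exact functions $M_jh_w$. Their costs are at most $1+4\ell\lesssim Nq$. Given the system for layout $i$, run $\mathrm{Glue}(w,M_j)$ in scalar mode with that layout, for every probe $w$ and level $1\le j<\ell$. By Lemma 8, these outputs can be used in Lemma 11 for layout $i+1$.

Let $Y^{(i)}$ be the price of the $i$th system on $e$. With the layouts fixed, put
$$z_i=\nu_i(u)^3\big(\mathbb EY^{(i)}+\beta^2q\big).$$
Lemmas 10 and 11 give a factor $P=\ell^{O(1)}$, independent of $\beta$, such that
$$z_1\le\Omega_1(PN+\beta^2)q,\qquad z_{i+1}\le\Omega_{i+1}\big(Pz_i/\beta+\beta^2q\big).$$
Now fix $\beta\ge4P$, also large enough for Lemma 10. Induction gives $z_i\le\beta^2\Theta_iq$.

Finally, using the last system, run Glue on the main root in vector mode with $M=1$. By Lemma 8, its output $H$ has mean $\mathbb E_\gamma[\varphi^\gamma\gamma]$. By Lemma 10, its expected cost on $e$ is $\tilde O(\beta^6\Theta_\ell q)$. On a switch, this cost is $\Pr[\nabla H\ne0]$. On a spring, it is the variance of $\nabla H$, and the squared norm of the mean is $\tilde O(q)$ by Lemma 7(a). Summing over each kind of edge, and using $\sum q\le1+\sum p$, proves the required bounds.

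The sampler makes polynomially many calls. Numbers keep polynomial bit length, because each recursion has logarithmic depth and the rounding of $X_c$ resets the precision between layouts. ∎

## 6 Conclusion and Open Problems

For conserved flows, with squared error measured on all edges and vanishing regularization, a polylogarithmic increase in the sensor budget suffices to come within any fixed factor $1+\varepsilon$ of the optimal error in polynomial time. This holds for every topology, every candidate set and any number of snapshots. Selecting sensors one at a time by their marginal gain cannot give such a guarantee.

The result is theoretical: the exponents in the overhead and the running time are large, and we have not optimized them. It remains open whether $O(k\log m)$ sensors suffice for fixed $\varepsilon$, and whether good batches can be found fast enough for city-scale networks. Our proof does not cover the predictor's error on flows with nonzero divergence, or error measured on only a subset of the edges.
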